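# A Branching Formula for the Distance between Coupled Gibbs Samplers; application to Bayesian Binary Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the random-scan Gibbs sampler, run in a uniformly random orthonormal basis, for a strongly log-concave density on $\mathbb R^d$ whose potential has a well-conditioned Hessian that is Lipschitz in Frobenius norm. We determine, up to $o(\sqrt d)$, how close two independently started stationary copies can be brought in subexponential time by a Markovian coupling that updates the same co-ordinate in both. The answer is a function of the extinction probability of a branching process, and the inverse cdf coupling attains it. If the mean offspring number is at most one, the distance can be made $o(\sqrt d)$. If it exceeds one by a fixed margin, the distance stays of order $\sqrt d$ for exponentially many steps. The formula applies, in the usual co-ordinates, to well-specified Bayesian logistic and probit regression with Gaussian design, Gaussian prior and sample size proportional to $d$. Once the prior scale exceeds a constant, every Markovian coupling of independent posterior draws needs exponential time to meet, although the sampler mixes in $O(d\log d)$ steps.

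Keywords: Markovian coupling; coupling from the past; Gibbs sampler; noise sensitivity; logistic regression.

AMS Subject Classification: Primary 65C40; Secondary 60J22, 62F15.

## 1 Introduction

Coupling from the past (CFTP; Propp and Wilson, 1996) and unbiased MCMC (Jacob et al., 2020) both need copies of a Markov chain to merge. On a continuous space the usual recipe is that of Roberts and Rosenthal (2002): shared random numbers draw the copies together, and a single attempt then merges them. Beskos and Roberts (2005) turned this recipe into a perfect sampler built from Gibbs updates. They call the first stage *bridging the gap*, and carry it out by the inverse cdf method for truncated Gaussians with a monotonicity property. They leave open how far the approach extends, in particular to Bayesian posteriors.

In this paper we compute how much of the gap can be bridged, for a general class of smooth targets $\pi\propto e^{-V}$ on $\mathbb R^d$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

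**Definition 1** *For $\kappa,K\ge1$, the class $\mathcal V_d(\kappa,K)$ consists of the $V\in C^3(\mathbb R^d)$ whose Hessian $H$ satisfies, for all $x,y$,*
$$\mathrm{Id}\preceq H(x)\preceq\kappa\,\mathrm{Id},\qquad \|H(x)-H(y)\|_F\le K|x-y|.\tag{1}$$

Let $O\in SO(d)$ have columns $o_1,\dots,o_d$. A *Gibbs move* from $x$ draws $I$ uniformly from $\{1,\dots,d\}$, draws $T$ with density proportional to $e^{-V(x+to_I)}$, and goes to $x+To_I$.

**Definition 2** *A Markovian coupling is a process $(X_n,Y_n)$, adapted to a filtration $(\mathcal F_n)$, in which each component makes a Gibbs move conditionally on $\mathcal F_n$. It has a common scan if the two moves $(I,T)$, $(I',T')$ always satisfy $I=I'$. In the inverse cdf coupling, $I=I'$ and $T,T'$ are generated by inverting their conditional cdfs at the same uniform variable.*

Such a coupling may depend on $V$, on $O$ and on the whole past. Maximal and reflection couplings of the single-site updates are included, as is the Monotone Independence Coupler of Beskos and Roberts (2005).

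The sampler itself is fast. Ascolani et al. (2024) show that each move contracts relative entropy by a factor $1-1/(\kappa d)$, so $O(d\log d)$ moves suffice from a suitable Gaussian start. For Gaussian targets, Ceriani et al. (2024) obtain meeting times within logarithmic factors of the relaxation time. Papp and Sherlock (2022) use scaling limits to identify asymptotically optimal couplings of the random walk Metropolis algorithm. Limitations of Markovian couplings for other processes are proved by Kumar and Ramesh (2001), Burdzy and Kendall (2000) and Bou-Rabee et al. (2026). In physics the failure of a given coupling is known as damage spreading (Derrida and Pomeau, 1986; Bernard et al., 2010). We know of no earlier determination of the best attainable distance, or of a sharp threshold, for Gibbs samplers on a general class of non-Gaussian targets.

Several ingredients have a history. Diffusion limits for MCMC are familiar from Roberts et al. (1997). Hermite weights are read as an offspring law by Liang and Tran-Bach (2022), in the study of neural networks. We also borrow the sup-convolution (Lasry and Lions, 1986) and the hypercontractive route to noise sensitivity (Benjamini et al., 1999).

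Section 2 states the formula and its consequence for CFTP. Section 3 describes a single move, and Section 4 proves the formula. Section 5 treats binary regression, and Section 6 lists what remains open. Three technical proofs are in the Appendix.

Except in Section 5 we translate $\pi$ to have mean zero. The letter $C$ denotes constants depending only on $\kappa,K$, unless stated otherwise. Integration by parts and the Poincaré inequality give
$$D:=\pi(\Delta V)/d=\pi(|\nabla V|^2)/d\in[1,\kappa],\qquad \pi(\nabla V)=0,\qquad d/\kappa\le\pi(|x|^2)\le d .$$
In particular $|\nabla V(x)|\le\kappa(|x|+\sqrt d)$.

## 2 The Branching Formula

Let $B$ be a two-sided Brownian motion in $\mathbb R^d$. Two solutions of
$$d\xi_t=-\nabla V(\xi_t)\,dt+\sqrt2\,dB_t\tag{2}$$
with the same $B$ approach each other at rate $e^{-t}$. Starting in the remote past therefore gives a stationary solution $\xi$, which is a function of $B$. Given $\gamma:\mathbb R\to[-1,1]$, let $\xi'$ be the stationary solution driven by $dB'=\gamma\,dB+\sqrt{1-\gamma^2}\,d\tilde B$, where $\tilde B$ is an independent Brownian motion. For constant $\gamma\equiv z\in[0,1]$ define
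$$G(z)=\frac{\mathbb E\,\nabla V(\xi_0)\cdot\nabla V(\xi_0')}{dD},\qquad S(z)=\frac{\mathbb E|\xi_0-\xi'_0|^2}{d}.\tag{3}$$

Let $\psi$ be either $\nabla V$ or the identity map. Expand the centred vector $\psi(\xi_\tau)$ in iterated Itô integrals (Nualart, 2006, ch. 1). The Itô isometry gives, for every $\gamma$,
$$\mathbb E\,\psi(\xi_\tau)\cdot\psi(\xi'_\tau)=\sum_{k\ge1}\int\gamma(\tau-r_1)\cdots\gamma(\tau-r_k)\,\nu_k(dr).\tag{4}$$
Here $\nu_k$ is a positive measure, independent of $\gamma$, whose density is the squared norm of the $k$-th kernel. Write its mass as $dDw_k$ when $\psi=\nabla V$, and as $d\tilde w_k$ when $\psi$ is the identity. Then
$$G(z)=\sum_{k\ge1}w_kz^k,\qquad \sum_{k\ge1}w_k=1,\qquad S(z)=2\sum_{k\ge1}\tilde w_k(1-z^k).$$
For $\beta\in\{1/2,1/4\}$ put
$$\varphi_\beta(z)=1-\beta+\beta G(z),\qquad z_\beta=\min\{z\in[0,1]:\varphi_\beta(z)=z\}.$$
Thus $z_\beta$ is the extinction probability of a Galton–Watson process with generating function $\varphi_\beta$. For $\beta=1/2$ its mean offspring number is $R:=G'(1)/2$.

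**Theorem 1** *Fix $\kappa,K\ge1$ and $0<\varepsilon<1$. There are $a>0$, $L_0$ and $d_0$, depending only on these, with the following property. Let $d\ge d_0$ and $V\in\mathcal V_d(\kappa,K)$. For all $O$ outside a set of Haar measure at most $e^{-d}$, every Markovian coupling started from two independent draws from $\pi$ satisfies, with probability at least $1-e^{-ad}$:*

*(i) if it has a common scan, $|X_n-Y_n|^2/d\ge S(z_{1/2})-\varepsilon$ for all $n\le e^{ad}$;*

*(ii) if it is the inverse cdf coupling, $|X_n-Y_n|^2/d\le S(z_{1/2})+\varepsilon$ for all $L_0d\le n\le e^{ad}$;*

*(iii) in every case, $|X_n-Y_n|^2/d\ge S(z_{1/4})-\varepsilon$ for all $n\le e^{ad}$.*

Proof: In Section 4.

The idea is as follows. Half of the mean square of a Gibbs increment comes from a fresh random number, which the chains can share. The other half comes from the partial derivative of $V$ in the chosen direction, which they share only as far as their gradients agree. In a generic basis both halves act as noise in (2). Noise correlation $z$ produces gradient correlation $G(z)$, and this permits noise correlation at most $(1+G(z))/2$.

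To locate the threshold, let $J_{t_0,t}$ be the Jacobian of the flow (2). It solves $\partial_tJ_{t_0,t}=-H(\xi_t)J_{t_0,t}$, so $\|J_{t_0,t}\|\le e^{-(t-t_0)}$. Put $M_{t_0,t}=\nabla\psi(\xi_t)J_{t_0,t}$. For any two paths, Duhamel's formula and (1) give
$$\|M_{t_0,t}-M'_{t_0,t}\|_F\le Ke^{-(t-t_0)}\Big(|\xi_t-\xi_t'|+\kappa\int_{t_0}^t|\xi_r-\xi_r'|\,dr\Big).\tag{5}$$

**Proposition 1** *(i) We have $\sum_kk\tilde w_k\le1$ and*
$$R=\frac1{dD}\int_0^\infty\mathbb E\|H(\xi_t)J_{0,t}\|_F^2\,dt\le\frac\kappa2.\tag{6}$$
*The function $S$ is 2-Lipschitz, and $S(z)\ge(1-z)S(0)\ge2(1-z)/\kappa$.*

*(ii) For $z<1$, the difference $\varphi_\beta(z)-z$ has the sign of $z_\beta-z$, and its absolute value is at least $(1-z)|z-z_\beta|/2$.*

*(iii) If $2\beta R\le1$ then $S(z_\beta)=0$. Otherwise $S(z_\beta)\ge(2\beta R-1)/C$.*

Proof: In the Appendix.

The threshold for common scans is therefore exactly $R=1$. By (6), every Gaussian target has $R=1/2$.

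**Corollary 1** *Realise the Gibbs moves by i.i.d. random update functions. Let $\beta=1/2$ if each function updates the same co-ordinate of all states, and $\beta=1/4$ otherwise. Suppose $2\beta R\ge1+\varepsilon_0$. There are $a,r>0$, depending only on $\kappa,K,\varepsilon_0$, such that the following holds for large $d$ and all $O$ outside a set of measure $e^{-d}$. If $\pi(\mathcal S)\ge e^{-ad/4}$, then with probability at least $1-e^{-ad/2}$ the image of $\mathcal S$ after $n$ updates has diameter at least $r\sqrt d$ for all $n\le e^{ad}$.*

Proof: Apply the functions to independent $X_0,Y_0\sim\pi$. By Theorem 1 and Proposition 1(iii), the paths stay $r\sqrt d$ apart except with probability $e^{-ad}$. Both start in $\mathcal S$ with probability at least $e^{-ad/2}$, independently of the functions. □

A CFTP block made of such updates therefore has exponentially small success probability unless it is exponentially long.

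## 3 Gibbs Moves in a Generic Basis

We first show that, along a random basis, Hessians can be replaced by their traces. For $f$ on $\mathbb R^{2d}$, a point $p=(x,y)$ and an increment $\zeta=(v,v')$, put
$$Q_f(p;\zeta)=\zeta\cdot\nabla f(p)+\frac1{2d}\big(|v|^2\Delta_x+|v'|^2\Delta_y+2(v\cdot v')\,\nabla_x\!\cdot\!\nabla_y\big)f(p),$$
and let $\mathrm{Rem}_f(p;\zeta)=f(p+\zeta)-f(p)-Q_f(p;\zeta)$. Call $O$ *$\delta$-good for $f$* if, for all $|p|\le5\sqrt d$ and all permutations $\sigma$,
$$\frac1d\sum_{i=1}^d\ \sup_{|t|,|t'|\le1/\delta}\big|\mathrm{Rem}_f\big(p;(to_i,t'o_{\sigma(i)})\big)\big|\le\delta.\tag{7}$$
By Birkhoff's theorem, the same bound then holds for the average over any random pair of indices $(I,I')$ with uniform marginals.

**Lemma 1** *Fix $\delta,\eta\in(0,1)$ and $C_1$. Let either $f(x,y)=V(x)$, or $f(p)=\mathbb EF(p+\sqrt\eta Z)$, where $Z$ is standard normal in $\mathbb R^{2d}$ and $|\nabla F(p)|\le C_1(|p|+\sqrt d)$ everywhere. If $d\ge d_0(\kappa,K,\delta,\eta,C_1)$, a Haar distributed $O$ is $\delta$-good for $f$ with probability at least $1-e^{-2d}$.*

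Proof: In the Appendix.

From now on co-ordinates refer to the basis $O$. Call $x$ *$\delta$-typical* if

- $|x|^2$, $|\nabla V(x)|^2$ and $\Delta V(x)$ are within $\delta d$ of their means under $\pi$, and
- $x$ and $\nabla V(x)$ are within distance $\delta\sqrt d$ of $\mathcal K=\{w:\sum_iw_i^4\le C_0d\}$.

Every 1-Lipschitz $f$ satisfies $\pi(|f-\pi f|\ge r)\le2e^{-r^2/2}$ (Bakry et al., 2014, ch. 5). The centred functions $x_i$ and $\partial_iV$ thus have bounded fourth moments. Fix $C_0=C_0(\kappa)$ so that each of $x$, $\nabla V(x)$ lies in $\mathcal K$ with probability at least $1/2$. The two distances to $\mathcal K$, and also $|x|$, $|\nabla V|$ and $\Delta V/\sqrt d$, are $C$-Lipschitz. Hence, for every $O$ and large $d$,
$$\pi(x\text{ is not }\delta\text{-typical})\le e^{-\delta^2d/C}.\tag{8}$$
If $x$ is typical and $w$ is $x$ or $\nabla V(x)$, then Cauchy–Schwarz gives, for every set $E$ of indices,
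$$\frac1d\sum_{i\in E}w_i^2\le C\big(\delta^2+\sqrt{|E|/d}\big).\tag{9}$$

**Lemma 2** *There is $\omega=\omega(\delta)\ge\delta$, depending otherwise only on $\kappa,K$ and tending to zero with $\delta$, with the following property. Let $O$ be $\delta$-good for $V$, and let $(I,T)$ be a move from a $\delta$-typical $x$. Let $W$ be the standard normal variable, independent of $I$, obtained from $T$ by the increasing quantile transformation given $I$. Then*
$$\mathbb E\big(T-W/\sqrt D+\partial_IV(x)/D\big)^2\le\omega^2.$$

Proof: In the Appendix.

Take $\delta$ small enough that $\omega\le1$, and write $\mu_i=\mathbb E[T\mid I=i]$. Lemma 2 and typicality imply, for every event $\mathcal E$,
$$|\mu+\nabla V(x)/D|\le\omega\sqrt d,\qquad \mathbb ET^2=2/D+O(\omega),\qquad \mathbb E[T^2;\mathcal E]\le C\big(\mathbb P(\mathcal E)^{1/2}+\omega\big).\tag{10}$$

### 3.1 The correlation of two moves

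For coupled moves from $x$ and $y$, with increments $v=To_I$ and $v'=T'o_{I'}$, define
$$c=\frac D2\,\mathbb E\,v\cdot v',\qquad q=\frac{\nabla V(x)\cdot\nabla V(y)}{dD}.$$

**Lemma 3** *Let $O$ be $\delta$-good for $V$ and let $x,y$ be $\delta$-typical. Then $|q|\le1+\delta$ and*
$$|c|\le1-\beta+\beta|q|+C\omega,$$
*where $\beta=1/4$ in general and $\beta=1/2$ if $I=I'$. For the inverse cdf coupling, $c=(1+q)/2+O(\omega)$. For independent moves, $|c|\le C/d$.*

Proof: The bound on $q$ follows from typicality. If $I=I'$, both $W$ and $W'$ are independent of $I$, so Lemma 2 gives $c=(\mathbb EWW'+q)/2+O(\omega)$. Here $|\mathbb EWW'|\le1$, and $W=W'$ for the inverse cdf coupling.

In general, the $i$-th co-ordinate of $v\pm v'$ has mean $(\mu_i\pm\mu_i')/d$, and it vanishes outside an event of probability at most $2/d$. By Cauchy–Schwarz and (10),
$$\frac4D(1\pm c)+O(\omega)=\mathbb E|v\pm v'|^2\ge\frac{|\mu\pm\mu'|^2}{2d}=\frac{1\pm q}D+O(\omega).$$
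This gives the bound with $\beta=1/4$. For independent moves, $\mathbb E\,v\cdot v'=\mu\cdot\mu'/d^2$. □

## 4 Comparison with Correlated Diffusions

Let $c_n,q_n$ be the values of $c,q$ for the moves from $p_n=(X_n,Y_n)$, computed conditionally on $\mathcal F_n$. The next proposition says that a coupling influences distances only through the numbers $c_n$.

**Proposition 2** *Fix $\theta>0$. There are an integer $L$ and constants $a>0$, $d_0$, depending only on $\kappa,K,\theta$, with the following property. Let $d\ge d_0$ and $m=Ld$. For all $O$ outside a set of measure $e^{-d}$, every Markovian coupling in which $X_0$ and $Y_0$ both have law $\pi$ satisfies, with probability at least $1-e^{-ad}$ and for all $z\in[0,1]$:*

*(a) If $|c_n|\le z$ for all $n<m$, then $|X_m-Y_m|^2/d\ge S(z)-\theta$ and $|c_m|\le\varphi_\beta(z)+\theta$. Here $\beta=1/4$, or $\beta=1/2$ if the moves from time $m$ use a common co-ordinate.*

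*(b) For the inverse cdf coupling, if $\max(c_n,0)\ge z$ for all $n<m$, then $|X_m-Y_m|^2/d\le S(z)+\theta$ and $c_m\ge\varphi_{1/2}(z)-\theta$.*

*(c) $|c_n|\le1/2$ at each $n\le m$ at which the moves are conditionally independent.*

The proof has three phases. Its parameters are chosen in the order $L$, $h$, $(\eta,\lambda)$, $\Lambda$, $\delta$, $d_0$, each depending on the earlier ones. Within the proof, $C$ may also depend on $L$. Put $t_n=n/(dD)$ and $\tau=t_m=L/D$.

**Phase 1: Building Test Functions**

Let $0<h<1$. Among the $(2/h)$-Lipschitz functions from $[-1,L]$ to $[-1,1]$, choose a finite set $\mathcal N$ that is $h$-dense in the uniform norm. Fix $\gamma\in\mathcal N$ and one of the two choices of $\psi$.

For $-1\le t\le\tau$, let $u(t,p)$ be the mean of $\psi(\xi_\tau)\cdot\psi(\xi_\tau')$ when the two diffusions, with noise correlation $\gamma$, start from $p$ at time $t$. Define
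$$\mathcal A_c=-\nabla V(x)\cdot\nabla_x-\nabla V(y)\cdot\nabla_y+\Delta_x+\Delta_y+2c\,\nabla_x\!\cdot\!\nabla_y .$$
The drift and the terminal function are $C^2$, with derivatives of polynomial growth. So $u$ is a classical solution of the backward equation, for which ellipticity is not needed (Friedman, 1975, ch. 5). Together with the contraction of the flow, this gives
$$(\partial_t+\mathcal A_{\gamma(t)})u=0,\qquad|u|\le C(|p|^2+d),\qquad|\nabla u|\le C(|p|+\sqrt d).\tag{11}$$

The mixed trace
$$\rho(t,p):=d^{-1}\nabla_x\!\cdot\!\nabla_yu(t,p)=d^{-1}\mathbb E\operatorname{tr}\big(M_{t,\tau}^\top M'_{t,\tau}\big)$$
satisfies $|\rho|\le\kappa^2$. For $|p|\le5\sqrt d$ and any $p'$,
$$|\rho(t,p)-\rho(t',p')|\le C\Big(|t-t'|^{1/2}+\frac{|p-p'|}{\sqrt d}\Big),\qquad|u(t,p)-u(t',p)|\le Cd\,|t-t'|^{1/2}.\tag{12}$$
For $t=t'$ this follows from (5). For $t<t'$ and $p=p'$, restart the earlier solution at time $t'$. It has moved by at most $C\sqrt{d(t'-t)}$ in $L^2$, and $\|J_{t,t'}-\mathrm{Id}\|\le\kappa(t'-t)$. The spatial bounds then give (12).

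Now smooth in both variables. Let $\eta\le h^2$, let $\Theta$ have a fixed smooth density compactly supported in $(0,1)$, independent of $Z$, and put
$$U(t,p)=\mathbb E\,u(t-\eta\Theta,\ p+\sqrt\eta Z),\qquad0\le t\le\tau .$$
Everywhere, $|\nabla U|\le C(|p|+\sqrt d)$ and $|\partial_t^jU|\le C\eta^{-j}(|p|^2+d)$ for $j=1,2$. For $|p|\le5\sqrt d$ and $|c|\le2$,
$$|U-u|+|\nabla_x\!\cdot\!\nabla_yU-d\rho|\le Cd\sqrt\eta,\qquad|\Delta_xU|+|\Delta_yU|\le Cd/\sqrt\eta,\tag{13}$$
$$(\partial_t+\mathcal A_c)U=2d\,(c-\gamma(t))\,\rho+O(d\sqrt\eta).\tag{14}$$
The first bound in (13) follows from (11) and (12), and the second from Gaussian integration by parts. To get (14), average the equation in (11). Moving the argument of the drift from $p+\sqrt\eta Z$ to $p$ costs $O(d\sqrt\eta)$. Moving the argument of $\gamma$ to $t$ costs $O(d\eta/h)$, which is no larger.

**Phase 2: Controlling a Single Move**

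A rare move could change $U$ by a large amount, so we regularise it further. Fix a sign $\varsigma=\pm1$ and write $f_n=\varsigma U(t_n,\cdot)$. Let $\bar p$ be the point of the cube $\mathcal C=[-\Lambda,\Lambda]^{2d}$ nearest to $p$, and define
$$\Phi_n(p)=\max_{r\in\mathcal C}\Big\{f_n(r)-\frac{|r-\bar p|^2}{2\lambda}\Big\}.$$
A pair of moves $\zeta=(v,v')$ changes at most two co-ordinates of $\bar p$. Hence, for all states and all moves,
$$|\Phi_{n+1}(p+\zeta)-\Phi_n(p)|\le C\Lambda^2(\lambda^{-1}+\eta^{-1}).\tag{15}$$

**Lemma 4** *There are choices of $\eta,\lambda,\Lambda$ such that the following holds for all sufficiently small $\delta$ and then all large $d$. If $O$ is $\delta$-good for $V$ and for every $f_n$, and $x,y$ are $\delta$-typical, then for every coupling of the moves from $p=(x,y)$,*
$$|\Phi_n(p)-\varsigma u(t_n,p)|\le hd,$$
$$\mathbb E\,\Phi_{n+1}(p+\zeta)-\Phi_n(p)\ge\frac{2\varsigma}D\,(c-\gamma(t_n))\,\rho(t_n,p)-h .$$

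Proof: Let $r$ attain the maximum in $\Phi_n(p)$, and put $e=r-\bar p$. Comparison with the point $\bar p$ gives
$$|e|^2/(2\lambda)\le f_n(r)-f_n(\bar p)\le C|e|(\sqrt d+|e|).$$
For small $\lambda$ it follows that $|e|\le C\lambda\sqrt d$ and $|r|\le4\sqrt d$.

At most $Cd/\Lambda^2$ co-ordinates of $p$ exceed $\Lambda$ in absolute value. If $\delta\le1/\Lambda$, then (9) gives $|p-\bar p|\le C\sqrt{d/\Lambda}$. With $\epsilon_1=\sqrt\eta+\lambda+\Lambda^{-1/2}$ we obtain
$$|r-p|\le C\epsilon_1\sqrt d,\qquad|\Phi_n(p)-\varsigma u(t_n,p)|\le C\epsilon_1d.\tag{16}$$

Let $\mathcal G$ be the event that $T$, $T'$, and the co-ordinates of $p$ and $r$ in the two updated positions, are all at most $\Lambda/2$ in absolute value. Chebyshev's inequality gives $\mathbb P(\mathcal G^c)\le C/\Lambda^2$. By (10),
$$\mathbb E[T^2+T'^2;\mathcal G^c]\le C\epsilon_2^2,\qquad\epsilon_2:=(\Lambda^{-1}+\omega)^{1/2}.$$

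On $\mathcal G$ we have $\overline{p+\zeta}=\bar p+\zeta$ and $r+\zeta\in\mathcal C$, and we use $r+\zeta$ in the maximum defining $\Phi_{n+1}(p+\zeta)$. Off $\mathcal G$ we use $r$. This yields
$$\begin{aligned}\Phi_{n+1}(p+\zeta)-\Phi_n(p)\ge{}&f_{n+1}(r)-f_n(r)+\mathbf 1_{\mathcal G}\,(Q+\mathrm{Rem})\\&-\mathbf 1_{\mathcal G^c}\,\lambda^{-1}\big(|e_IT|+|e_{d+I'}T'|+T^2+T'^2\big),\end{aligned}$$
where $Q$ and $\mathrm{Rem}$ belong to $f_{n+1}$ and are evaluated at $(r;\zeta)$.

By (7), $\mathbb E[|\mathrm{Rem}|;\mathcal G]\le\delta$. The indices $I,I'$ are uniform, and $|e|/\lambda$ and $|\nabla f_{n+1}(r)|$ are at most $C\sqrt d$. So Cauchy–Schwarz and (13) bound both $\mathbb E[|Q|;\mathcal G^c]$ and the mean of the subtracted term by $C(\lambda^{-1}+\eta^{-1/2})\epsilon_2$.

Next, (10), (13) and the definition of $c$ give
$$\mathbb EQ=\frac{\mathcal A_cf_{n+1}(r)}{dD}+O\big(\epsilon_1+\omega/\sqrt\eta\big).$$
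The term $\epsilon_1$ comes from evaluating the drift at $r$ instead of $p$. Also
$$f_{n+1}(r)-f_n(r)=\frac{\varsigma\,\partial_tU(t_{n+1},r)}{dD}+O\big(\eta^{-2}d^{-1}\big).$$

Add these, apply (14), and use (12) and (16) to replace $(t_{n+1},r)$ by $(t_n,p)$. The total error is at most
$$C\epsilon_1+C(\lambda^{-1}+\eta^{-1/2})\epsilon_2+o(1)\qquad(d\to\infty).$$
This is below $h$ if we take $\eta,\lambda$ small, then $\Lambda$ large, then $\delta$ small, and finally $d$ large. □

**Phase 3: Identifying the Correlation**

Decrease $\delta$ so that $\delta$ and the errors $C\omega$ of Lemma 3 are at most $h$. There are $O(d)$ functions $f_n$ over all choices of $\gamma,\psi,\varsigma$. By Lemma 1, outside a set of measure $e^{-d}$ the basis is good for all of them and for $V$. Fix such a basis.

By stationarity and (8), all states up to time $m$ are typical, except with exponentially small probability. By (15) and Azuma's inequality, the martingale part of $\Phi_m(p_m)-\Phi_0(p_0)$ is at least $-hd$, again except with exponentially small probability. Sum Lemma 4 over $n$, for both signs. With probability at least $1-e^{-ad}$, simultaneously for all $\gamma\in\mathcal N$ and both $\psi$,
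$$\Big|\psi(X_m)\cdot\psi(Y_m)-u(0,p_0)-\frac2D\sum_{n<m}(c_n-\gamma(t_n))\,\rho(t_n,p_n)\Big|\le Chd.\tag{17}$$
We work on this event, where (c) holds by Lemma 3.

Since (17) holds for every $\gamma\in\mathcal N$, we may choose $\gamma$ after seeing the path. Lemma 3 gives $|c_n|\le1+2h$. Truncate each $c_n$ to $[-1,1]$, assign this value to $[t_n,t_{n+1})$, and extend the resulting step function by its end values. Its moving average over windows of length $h$ is $(2/h)$-Lipschitz. Let $\gamma\in\mathcal N$ be within $h$ of that average. The sum of $c_n-\gamma(t_n)$ over any interval of indices is then $O(hd)$.

Split the indices into $O(h^{-1/2})$ blocks of length at most $\sqrt h\,d$. Within a block each chain changes at most $\sqrt h\,d$ co-ordinates, so by (9) it moves at most $Ch^{1/8}\sqrt d$. By (12), $\rho(t_n,p_n)$ varies by at most $Ch^{1/8}$ within the block. The sum in (17) is therefore $O(h^{1/8}d)$.

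Now extend $\gamma|_{[0,\tau]}$ to negative times by $\gamma(0)$. By contraction of the flow, $u(0,p_0)$ differs from the stationary value (4) by at most $C'e^{-L/\kappa}d$, where $C'$ depends only on $\kappa$. So $\psi(X_m)\cdot\psi(Y_m)$ equals the right side of (4) up to an error $(C'e^{-L/\kappa}+Ch^{1/8})d$.

In case (a), $\gamma$ is within $h$ of a function with values in $[-z,z]$. In case (b), Lemma 3 gives $c_n\ge-2h$, so $\gamma$ is within $3h$ of a function with values in $[z,1]$. Replacing $\gamma$ by that function changes a product of $k$ factors in (4) by at most $3kh$. By Proposition 1(i), the total change is $O(hd)$.

After the replacement, each product has absolute value at most $z^k$ in case (a), and is at least $z^k$ in case (b). Choose $L$ large and then $h$ small. Up to errors of at most $\theta/4$, we obtain
$$\text{(a)}\quad|q_m|\le G(z),\qquad X_m\cdot Y_m/d\le\textstyle\sum_k\tilde w_kz^k;$$
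$$\text{(b)}\quad q_m\ge G(z),\qquad X_m\cdot Y_m/d\ge\textstyle\sum_k\tilde w_kz^k.$$
Both $|X_m|^2/d$ and $|Y_m|^2/d$ are within $\delta$ of $\sum_k\tilde w_k$, which gives the claims on distance. Lemma 3 gives the claims on $c_m$. This proves Proposition 2. □

**Synthesis: Proof of Theorem 1**

Take $\theta=\varepsilon^2/64$. By stationarity of each chain, Proposition 2 applies to every window of $m$ steps. After decreasing $a$, a union bound makes it hold for all windows ending by time $e^{ad}$.

For (i) let $\beta=1/2$, and for (iii) let $\beta=1/4$. If $z_\beta\ge1-\varepsilon/2$, then $S(z_\beta)\le\varepsilon$ and there is nothing to prove. Otherwise put $z=z_\beta+\varepsilon/4$. Proposition 1(ii) gives $\varphi_\beta(z)\le z-2\theta$.

Since $(X_0,Y_0)\sim\pi\otimes\pi$, we may attach a past of $m$ steps in which two stationary chains move independently. We take this past to be conditionally independent of everything else given $(X_0,Y_0)$, and include the windows that meet it in the union bound. On these steps $|c_n|\le1/2\le z$, by (c). Induction with (a) now gives, for all $0\le n\le e^{ad}$,
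$$|c_n|\le z,\qquad|X_n-Y_n|^2/d\ge S(z)-\theta\ge S(z_\beta)-\varepsilon .$$

For (ii), put $z^{(j)}=\min(j\theta,\ z_{1/2}-\varepsilon/4)$. Proposition 1(ii) gives $\varphi_{1/2}(z^{(j)})\ge z^{(j)}+2\theta$. Induction on $j$ with (b) shows that $\max(c_n,0)\ge z^{(j)}$ for $jm\le n\le e^{ad}$. For $n\ge(\lceil1/\theta\rceil+1)m$, a last use of (b) gives
$$|X_n-Y_n|^2/d\le S(z_{1/2}-\varepsilon/4)+\theta\le S(z_{1/2})+\varepsilon.\qquad\square$$

## 5 Bayesian Binary Regression

Let $\Gamma$ be the logistic or the standard normal cdf, and fix $s>0$. Let $N/d\to\alpha\in(0,\infty)$. The design matrix $A$ has independent rows $a_1,\dots,a_N\sim\mathcal N(0,\mathrm{Id}/d)$. The parameter $x^*\sim\mathcal N(0,\mathrm{Id})$ is independent of $A$. The responses $y_k\in\{-1,1\}$ are conditionally independent, with $\mathbb P(y_k=1\mid A,x^*)=\Gamma(s\,a_k\cdot x^*)$. Thus $s$ is the prior scale of the linear predictor. The posterior $\pi$ has potential
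$$V(x)=\frac{|x|^2}2+\sum_{k=1}^N\ell(s\,y_ka_k\cdot x),\qquad\ell=-\log\Gamma .$$

**Theorem 2** *Consider the random-scan Gibbs sampler for $\pi$ in the usual co-ordinates. There are $s_0,C>0$, depending only on $\alpha$, such that for each fixed $s$ the following hold with probability tending to one over the data.*

*(i) For any fixed $\varepsilon$, the three conclusions of Theorem 1 hold, with constants depending on $\alpha,s,\varepsilon$.*

*(ii) If $s\le s_0$, then $S(z_{1/2})=0$.*

*(iii) If $s\ge1$, there is $a=a(\alpha,s)>0$ such that every Markovian coupling started from independent posterior draws satisfies, with probability at least $1-e^{-ad}$,*
$$|X_n-Y_n|^2\ge\big(\tfrac14-Cs^{-1/9}\big)\,\mathbb E_{\pi\otimes\pi}|X_0-Y_0|^2\qquad\text{for all }n\le e^{ad}.$$
*With a common scan the factor improves to $\tfrac12-Cs^{-1/4}$.*

So for large $s$, no common-scan coupling removes much more than half of the initial squared distance in subexponential time.

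Proof: Here $C$ depends only on $\alpha$, and statements about the data hold with probability tending to one.

*The design.* The singular values of a $d\times j$ matrix with independent $\mathcal N(0,1/d)$ entries lie within $\sqrt{j/d}+t$ of $1$, except with probability $2e^{-dt^2/2}$ (Davidson and Szarek, 2001). Hence $\|A\|\le C$. By a union bound there is also $\iota=\iota(\alpha)>0$ such that $|A^\top v|\ge|v|/2$ whenever $v$ has at most $j=\lfloor\iota d\rfloor$ nonzero entries. Split an arbitrary $v\in\mathbb R^N$ into its $j$ largest entries and a remainder, whose norm is at most $\sum_k|v_k|/\sqrt j$. This gives
$$|v|\le C|A^\top v|+Cd^{-1/2}\sum_k|v_k|.\tag{18}$$

*Parts (i) and (ii).* For both links, $\ell'<0$, $0<\ell''\le1$ and $\ell'''$ is bounded. Since $\|A^\top\mathrm{diag}(v)A\|_F\le\|A\|^2|v|$, condition (1) holds with $\kappa=1+Cs^2$ and $K=1+Cs^3$.

If $O$ is Haar distributed and independent of the data, then $(AO,y)$ has the same law as $(A,y)$. The usual sampler for $(AO,y)$ is isometric to the sampler for $(A,y)$ in the basis $O$, and $G,S$ are invariant under rotations. Theorem 1 therefore gives (i). For small $s$ we have $R\le\kappa/2<1$, which gives (ii).

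*Posterior moments.* Let $s\ge1$. Put $g_k(x)=-s\ell'(s\,y_ka_k\cdot x)\ge0$, so that $\nabla V=x-\sum_kg_ky_ka_k$.

Given $x^*$, the margins $y_ka_k\cdot x^*$ are i.i.d. Their density is $2\Gamma(st)$ times that of $\mathcal N(0,|x^*|^2/d)$. So the empirical mean of a continuous function of at most quadratic growth converges in $L^1$ to its integral against $2\Gamma(st)\phi(t)$, where $\phi$ is the standard normal density. Conditioning on the data shows that the posterior expectation of this empirical mean has the same $L^1$ limit.

For the functions $-s\ell'(st)$, $s^2\ell'(st)^2$ and $s^2\ell''(st)$, the limits are respectively
$$2s\!\int\!\Gamma'(st)\phi(t)\,dt\le1,\qquad2s^2\!\int\!\frac{\Gamma'(st)^2}{\Gamma(st)}\phi(t)\,dt\le Cs,\qquad2s^2\!\int\!\ell''(st)\Gamma(st)\phi(t)\,dt\ge\frac sC .$$
For the last bound, restrict the integral to $[0,1/s]$. In the same way $\pi(|x|^2)/d\to1$. Since $|a_k|\ge1/2$ for all $k$, we obtain
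$$\pi(|x|^2)\le2d,\qquad\sum_k\pi(g_k)\le Cd,\qquad\sum_k\pi(g_k^2)\le Csd,\qquad D\ge s/C.\tag{19}$$

The identity $\pi(\nabla V)=0$ says that $v_k=y_k\pi(g_k)$ satisfies $A^\top v=\pi(x)$. By (18) and (19),
$$\sum_k\pi(g_k)^2\le Cd.\tag{20}$$

*Noise sensitivity.* Let $\mathsf T_r$ multiply the $k$-th Wiener chaos by $r^k$. Nelson's inequality states that $\|\mathsf T_{\sqrt z}F\|_2\le\|F\|_{1+z}$ (Nualart, 2006, ch. 1). Hence
$$dD\,G(z)=\mathbb E\big|\mathsf T_{\sqrt z}\nabla V(\xi_0)\big|^2\le2\pi(|x|^2)+2\|A\|^2\sum_k\|g_k\|_{L^{1+z}(\pi)}^2 .$$
With $b=(1-z)/(1+z)$, interpolation gives $\|g_k\|_{1+z}\le\|g_k\|_1^b\|g_k\|_2^{1-b}$. By Hölder's inequality, (19) and (20), the last sum is at most $Cds^{1-b}$. Therefore
$$G(z)\le Cs^{-(1-z)/(1+z)}.$$

If $\varphi_\beta(z)\le z$, then $z_\beta\le\varphi_\beta(z)$. Take $z=3/5$ for $\beta=1/2$, and $z=4/5$ for $\beta=1/4$. For large $s$ this gives
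$$z_{1/2}\le\tfrac12+Cs^{-1/4},\qquad z_{1/4}\le\tfrac34+Cs^{-1/9},$$
and enlarging $C$ covers all $s\ge1$.

Finally, $dS(z_\beta)\ge(1-z_\beta)\,dS(0)$, and $dS(0)=\mathbb E_{\pi\otimes\pi}|X_0-Y_0|^2\ge2d/\kappa$. Part (i) with $\varepsilon=1/(s\kappa)$ now gives (iii). □

## 6 Conclusions

For targets satisfying (1), in a generic basis and with a common random scan, the number $R$ decides whether the gap can be bridged on the scale $\sqrt d$. Monotonicity plays no part in the criterion. On that scale the inverse cdf coupling cannot be improved upon, whether or not it succeeds. Ordinary logistic and probit posteriors fall on both sides of the threshold, depending on the prior scale.

Several questions remain open.

- Below the threshold we prove that the distance becomes $o(\sqrt d)$. We do not prove exact meeting, or give bounding paths that would certify coalescence.
- For couplings that update different co-ordinates, the threshold is located only between $R=1$ and $R=2$.
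- We do not cover the systematic scan or the hard truncations of Beskos and Roberts (2005), or couplings that look a whole sweep ahead.

The obstruction concerns the sampler, and it does not exclude perfect simulation of the same posteriors by other chains.

## APPENDIX

**Proof of Proposition 1:**

(i) The Malliavin derivative of $\psi(\xi_0)$ at time $-t$ is $\sqrt2M_{-t,0}$. This is standard for a solution started at a finite time, and the exponential bound on $J$ lets us pass to the stationary limit. The squared norm of the derivative weights the $k$-th chaos by $k$. This gives the identity in (6), and also $\sum_kk\tilde w_k\le2\int_0^\infty e^{-2t}dt=1$. The bound in (6) follows from
$$\|HJ\|_F^2\le\kappa\operatorname{tr}(J^\top HJ)=-\tfrac\kappa2\,\partial_t\|J\|_F^2.$$
The claims on $S$ follow from its series and from $S(0)=2\pi(|x|^2)/d$.

(ii) Write $\varphi_\beta(z)-z=(1-z)(1-\chi(z))$, where
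$$\chi(z)=\beta\sum_kw_k(1+z+\dots+z^{k-1}).$$
This function is convex, with $\chi(0)\le1/2$ and $\chi(1)=2\beta R$. Moreover $\chi(z_\beta)\le1$, with equality if $z_\beta<1$. Convexity gives $\chi(z)\le1-(z_\beta-z)/2$ for $z<z_\beta$, and $\chi(z)\ge1+(z-z_\beta)/2$ for $z>z_\beta$.

(iii) If $2\beta R\le1$, convexity gives $\chi<1$ on $[0,1)$, so $z_\beta=1$. For the other case take $\psi=\nabla V$ and noise correlation $z$. The chaos expansion of the Malliavin derivative, together with (5), gives
$$G'(1)-G'(z)=\frac1{dD}\int_0^\infty\mathbb E\|M_{-t,0}-M'_{-t,0}\|_F^2\,dt\le CS(z)\le C(1-z).$$
Hence $\varphi_\beta(z)-z\le-(2\beta R-1)(1-z)+C(1-z)^2$. It follows that $1-z_\beta\ge(2\beta R-1)/C$, and (i) completes the proof. □

**Proof of Lemma 1:**

Constants $C_*$ may depend on $\kappa,K,\delta,\eta,C_1$. Let $|p|\le5\sqrt d$ and $|t|,|t'|\le1/\delta$. We first prove two estimates. For pairwise orthogonal $\zeta_1,\dots,\zeta_d$ of norm at most $2/\delta$,
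$$\sum_i|\nabla f(p+\zeta_i)-\nabla f(p)|^2\le C_*d.\tag{21}$$
For Haar distributed $O$ and $\zeta=(to_i,t'o_j)$,
$$|\mathbb E\,\mathrm{Rem}_f(p;\zeta)|\le C_*/\sqrt d.\tag{22}$$

*The case $f=V$.* Estimate (21) follows from $\|H\|\le\kappa$. The mean of $V(x+to_i)-V(x)$ is $\int_0^{|t|}(r/d)A_r\,dr$, where $A_r$ is the average of $\Delta V$ over the ball of radius $r$ about $x$. By (1), $|A_r-\Delta V(x)|\le Kr\sqrt d$, which gives (22).

*The smoothed case.* Put $\mathsf e_\zeta=\exp\big(\zeta\cdot Z/\sqrt\eta-|\zeta|^2/(2\eta)\big)$. Then
$$f(p+\zeta)=\mathbb E[F(p+\sqrt\eta Z)\,\mathsf e_\zeta],\qquad\nabla f(p+\zeta)-\nabla f(p)=\mathbb E[\nabla F(p+\sqrt\eta Z)(\mathsf e_\zeta-1)].$$
The variables $\mathsf e_{\zeta_i}-1$ are independent and centred, with variance at most $C_*$. Bessel's inequality gives (21).

The degree $k$ Hermite component $\mathsf e^{(k)}_\zeta$ is homogeneous of degree $k$ in $\zeta$, and $\mathbb E\,\mathsf e_\zeta^{(k)}\mathsf e_{\zeta'}^{(k)}=(\zeta\cdot\zeta'/\eta)^k/k!$. The components with $k\le2$ produce the second-order Taylor polynomial of $f$. Its mean over $O$ is $f(p)+\mathbb EQ_f$, because $\mathbb E\,o_io_j^\top=\mathbf 1_{\{i=j\}}\mathrm{Id}/d$. Let $\zeta'$ be an independent copy of $\zeta$. Cauchy–Schwarz gives
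$$|\mathbb E\,\mathrm{Rem}_f|^2\le\operatorname{Var}F(p+\sqrt\eta Z)\cdot\mathbb E\sum_{k\ge3}\frac{(\zeta\cdot\zeta'/\eta)^k}{k!}.$$
The variance is at most $C_*d$, by the Gaussian Poincaré inequality. The variable $\zeta\cdot\zeta'$ is symmetric and bounded by $C_*$, and its fourth moment is at most $C_*/d^2$. The second factor is thus at most $C_*/d^2$, which proves (22).

*Concentration.* Give $SO(d)$ the Riemannian metric induced by $\|\cdot\|_F$. For an absolute constant $C$, every Lipschitz function $\Psi$ on $SO(d)$ satisfies (Meckes, 2019, ch. 5)
$$\operatorname{Var}\Psi\le\frac Cd\,\mathbb E|\nabla\Psi|^2,\qquad\mathbb P(\Psi\ge\mathbb E\Psi+r)\le\exp\Big(-\frac{dr^2}{C\operatorname{Lip}(\Psi)^2}\Big).$$

The quadratic part of $Q_f(p;\zeta)$ is constant on $SO(d)$. So the gradient of $\mathrm{Rem}_f(p;\zeta)$ in $O$ has norm at most $C_*|\nabla f(p+\zeta)-\nabla f(p)|$. Shifting $i$ and $j$ together cyclically produces $d$ orthogonal vectors, each with the law of $\zeta$. By (21), the mean square of this gradient is at most $C_*$. With (22) and the variance bound, we get $\mathbb E|\mathrm{Rem}_f|\le C_*/\sqrt d$.

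Fix $p$, $\sigma$ and numbers $t_i,t_i'\in[-1/\delta,1/\delta]$, and put
$$\Psi(O)=\frac1d\sum_i\big|\mathrm{Rem}_f\big(p;(t_io_i,t_i'o_{\sigma(i)})\big)\big|.$$
The $d$ increments are orthogonal, so (21) and Cauchy–Schwarz give $\operatorname{Lip}(\Psi)\le C_*/\sqrt d$. Hence $\mathbb P(\Psi>\delta/2)\le e^{-d^2/C_*}$ for large $d$.

On the ball of radius $6\sqrt d$, the first three derivatives of $f$ have operator norm at most $C_*\sqrt d$. It therefore suffices to let $p,t_i,t_i'$ range over nets of mesh $d^{-2}$. Together with the permutations there are $e^{O(d\log d)}$ cases, and a union bound completes the proof. □

**Proof of Lemma 2:**

The increasing coupling is optimal for quadratic cost. We must therefore bound the average over $i$ of the squared Wasserstein distance $\mathcal W_i^2$ between the law of $T$ given $I=i$ and $\mathcal N(-\partial_iV(x)/D,\,1/D)$.

Fix $b>1$. Let $E$ consist of those $i$ for which $|\partial_iV(x)|>b$, or for which the supremum in (7), with $f=V$, exceeds $\sqrt\delta$. Then $|E|/d\le C/b^2+\sqrt\delta$.

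Let $i\notin E$. The functions $V(x+to_i)-V(x)$ and $t\,\partial_iV(x)+Dt^2/2$ differ by at most $\sqrt\delta+\delta t^2/2$ for $|t|\le1/\delta$. Both are at least $t^2/2-b|t|$ everywhere, and the Gaussian normalising constant is at least $1/C$. By dominated convergence, the two normalised densities $\mathsf p,\mathsf p'$ satisfy
$$\mathcal W_i^2\le2\int t^2|\mathsf p(t)-\mathsf p'(t)|\,dt\longrightarrow0\qquad(\delta\to0),$$
at a rate depending only on $b$ and $\kappa$.

Let $i\in E$. By strong convexity, the mode of $T$ is at most $|\partial_iV(x)|$ in absolute value, and the second moment about the mode is at most one. So $\mathcal W_i^2\le C(1+\partial_iV(x)^2)$. By (9), these indices contribute at most $C(1/b+\delta^{1/4})$ to the average. Letting $\delta\to0$ and then $b\to\infty$ proves the lemma. □

## References

- Ascolani, F., Lavenant, H., and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.
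- Bakry, D., Gentil, I., and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Benjamini, I., Kalai, G., and Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS*, 90:5–43.
- Bernard, E. P., Chanal, C., and Krauth, W. (2010). Damage spreading and coupling in Markov chains. arXiv:1010.1195.
- Beskos, A. and Roberts, G. O. (2005). One-Shot CFTP; application to a class of truncated Gaussian densities. *Methodol. Comput. Appl. Probab.*, 7:407–437.
- Bou-Rabee, N., Cox, S., and Schieven, R. (2026). On couplings for kinetic Langevin diffusions. arXiv:2605.31088.
- Burdzy, K. and Kendall, W. S. (2000). Efficient Markovian couplings: examples and counterexamples. *Ann. Appl. Probab.*, 10:362–409.
- Ceriani, P. M., Pandolfi, A., and Zanella, G. (2024). Linear-cost unbiased posterior estimates for crossed effects and matrix factorization models via couplings. arXiv:2410.08939.
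- Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, pages 317–366. North-Holland.
- Derrida, B. and Pomeau, Y. (1986). Random networks of automata: a simple annealed approximation. *Europhys. Lett.*, 1:45–49.
- Friedman, A. (1975). *Stochastic Differential Equations and Applications*, vol. 1. Academic Press.
- Jacob, P. E., O'Leary, J., and Atchadé, Y. F. (2020). Unbiased Markov chain Monte Carlo methods with couplings. *J. R. Stat. Soc. B*, 82:543–600.
- Kumar, V. S. A. and Ramesh, H. (2001). Coupling vs. conductance for the Jerrum–Sinclair chain. *Random Structures and Algorithms*, 18:1–17.
- Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55:257–266.
- Liang, T. and Tran-Bach, H. (2022). Mehler's formula, branching process, and compositional kernels of deep neural networks. *J. Amer. Statist. Assoc.*, 117:1324–1337.
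- Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.
- Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.
- Papp, T. P. and Sherlock, C. (2022). Scalable couplings for the random walk Metropolis algorithm. arXiv:2211.12585.
- Propp, J. and Wilson, D. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms*, 9:223–252.
- Roberts, G. O., Gelman, A., and Gilks, W. R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.*, 7:110–120.
- Roberts, G. O. and Rosenthal, J. S. (2002). One-shot coupling for certain stochastic recursive sequences. *Stochastic Process. Appl.*, 99:195–208.
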